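# Online Make-to-Order Joint Replenishment: A Short Proof of 3-Competitiveness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Buchbinder, Kimbrel, Levi, Makarychev and Sviridenko proved that the online make-to-order joint replenishment problem (JRP) has a deterministic 3-competitive algorithm. Their model allows each demand an arbitrary nondecreasing delay penalty, revealed when the demand arrives. We give a short elementary proof of this theorem in the same generality. We replace their primal-dual algorithm by one that keeps a single counter per item, and compare it directly with an offline schedule. Its delay cost is at most the optimal cost, and its ordering cost is at most twice the optimal cost.

## 1 Introduction

A manufacturer who keeps no finished goods in stock must decide how long to let customers wait. Waiting allows several demands to share one setup, but it has its own cost, and the demands that would justify it may never come. Competitive analysis measures how well this tradeoff can be managed without a forecast. For the joint replenishment problem, the best deterministic guarantee known to us is the ratio 3 of Buchbinder et al. [6]. This paper gives a simpler proof that this ratio can be achieved.

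**The joint replenishment model.** Demands for $N$ items arrive over discrete periods. An order has a *joint cost* $K_0$ and an *item cost* $K_i$ for each item $i$ that it contains, whatever the quantities. Each demand incurs a *delay penalty* that grows until its item is ordered. The objective is the sum of all these costs, and an online algorithm must act without seeing later arrivals.

With one item this is the TCP acknowledgment problem, for which Dooly, Goldman and Scott [7] showed that the best deterministic ratio is 2. For several items, Brito, Koutsoupias and Vaya [5] obtained ratio 5. Buchbinder et al. [6] obtained ratio 3 and a lower bound of 2.64. Bienkowski et al. [4] raised the lower bound to 2.754, and showed that the optimal ratio is 2 when all penalties are hard deadlines. Later work treats broader models, with larger constants. Holding costs are added in [2, 8]. Aggregation on trees of depth $D$ admits ratio $O(D^2)$ [3], recently improved to $2D$ [1], which gives 4 for the JRP. We know of no earlier proof of the ratio 3 other than that of [6].

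### 1.1 Our results and techniques

We reprove the main result of [6], the existence of a deterministic 3-competitive algorithm, using a different algorithm. As in [6], penalties are known on arrival, may differ from demand to demand, and may be infinite. The guarantee has no additive term.

The proof in the report version of [6] maintains a feasible solution to an exponentially large dual program. Its algorithm runs a continuous clock, watches constraints indexed by item sets and past periods, and keeps some served demands "half active". Its analysis groups orders into clusters and counts how often each dual variable is used. This takes six lemmas, one of which is proved only in the full version.

Our algorithm works in discrete time and forgets a demand once it is served. The analysis needs no linear program and consists of three short lemmas. Each order is accounted for by looking only at that order and the previous one.

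The ingredients of the algorithm are known. Looking ahead with a budget of $K_0$ is the idea behind the simulation step of [6]. Moseley, Niaparast and Ravi [8] trigger an order when the delay in excess of the item costs covers $K_0$, and add items roughly in the order in which their delay would cover their cost. Counters that retain partial investments are used by Azar and Touitou [3] and by Ahmadian et al. [1]. The analysis also borrows an idea: an order is charged either to the demands that triggered it or to what the previous order bought in advance. Versions of this alternative appear in [1, 4, 8], and our lower bound on the optimum is analogous to the "unpaid cost" bound of [1].

Our contribution is a direct form of this charging that loses nothing for arbitrary penalties. The two kinds of charge never fall on the same part of the offline cost (Lemma 3.2), and each is paid in full (Lemma 3.3).

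## 2 Preliminaries

The costs $K_0,K_1,\dots,K_N$ are nonnegative, and there are finitely many demands. A demand $(i,t)$ for item $i$ arrives at the start of period $t$. Serving it in period $s\ge t$ costs $w_{its}\in[0,\infty]$. This function is nondecreasing in $s$ and is revealed on arrival. Every schedule pays at least $w_{itt}$, so we subtract this amount and assume $w_{itt}=0$.

An order for a set $S$ of items costs $K_0+\sum_{i\in S}K_i$ and serves all pending demands for these items. Following [6], we pay penalties in *increments*
$$\Delta_{its}=w_{i,t,s+1}-w_{its},$$
taking $\Delta_{its}=\infty$ if $w_{i,t,s+1}=\infty$. A schedule pays $\Delta_{its}$ in period $s$ if $(i,t)$ is still pending at the end of that period. We write $x^+=\max\{x,0\}$.

**The planning horizon.** The number of periods is not known in advance. Our result holds under both ways of ending the process. With an *open horizon*, orders may continue after the last arrival, and a demand that is never served pays $\lim_s w_{its}$. In particular, if penalties are unbounded, every schedule of finite cost serves every demand. With a *closed horizon*, the last period is announced when it begins, and all pending demands must then be served.

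## 3 The Online Algorithm

For a single item, the right rule is to order when the accumulated delay reaches the cost of an order [7]. For several items, we let the delay of item $i$ first cover $K_i$, and count only the excess toward $K_0$. This rule alone can pay $K_0$ separately for many items that were all waiting at the same time. We therefore accompany each order with a *subsidy* of up to $K_0$, given to the items that will need an order soonest.

### 3.1 Algorithm Description

Each item $i$ has a *balance* $b_i$, initially zero. Its *excess* is $(b_i-K_i)^+$.

> **Algorithm.** In each period $s$, after the new demands arrive:
>
> 1. **Deposit.** For every pending demand $(i,t)$, add $\Delta_{its}$ to $b_i$. If the total excess of all items is at most $K_0$, end the period.
>
> 2. **Subsidize.** List the items that have a pending demand and $b_i<K_i$. The *due date* of such an item is the first period $v>s$ with
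> $$b_i+\sum_{t:\,(i,t)\text{ pending}}\ \sum_{r=s+1}^{v}\Delta_{itr}\ \ge\ K_i,$$
> or $\infty$ if there is none. Sort the list by due date, earliest first, breaking ties arbitrarily. Then raise the balances to $K_i$ one after another, until a total of $K_0$ has been added or the list ends. The last recipient may be raised only part of the way.
>
> 3. **Order.** Order all items with $b_i\ge K_i$ and reset their balances to zero. All other items keep their balances.

### 3.2 Analysis

Fix any period $T$. Until the end of the proof, we count only costs incurred in periods $1,\dots,T$.

Cut these periods into *phases* by cutting after every order of the algorithm. For each item $i$, also cut them into *cycles of $i$* by cutting after every order that contains $i$. A phase starts with zero total excess, and a cycle of $i$ starts with $b_i=0$. The *demands of a cycle* are the demands for its item that arrive during it. They are exactly the demands that deposit into $b_i$ during the cycle.

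Let $C$ be a cycle of $i$, and let $b$ be its final balance, before any reset. Let $g_C$ be the total subsidy that $i$ receives during $C$, and put
$$a_C=\min\{b,K_i\}-g_C,\qquad e_C=(b-K_i)^+ .$$
A subsidy never lifts a balance above $K_i$. Hence $a_C$ and $e_C$ are the amounts deposited below and above the level $K_i$, and
$$a_C+g_C\le K_i,\quad\text{with equality if $C$ ends with an order of $i$.}\tag{3.1}$$

For a phase $P$, let
$$E_P=\min\Big\{K_0,\ \sum_{C\text{ ends when }P\text{ ends}}e_C\Big\}.$$
The sum here is the total excess after the last deposits of $P$. Thus $E_P=K_0$ whenever $P$ ends with an order, as every phase except possibly the last does. Put $A=\sum_C a_C$ and $E=\sum_P E_P$.

**Lemma 3.1.** *The algorithm's ordering cost is at most $A+2E$, and its delay cost is at most $A+E$.*

*Proof.* The joint costs total at most $E$, and so do the subsidies. By (3.1), the item costs total at most $A+E$.

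The algorithm pays a deposit as delay unless the item is ordered in the same period. The parts of deposits below the levels $K_i$ total $A$. A part above the level is paid only in a period without an order, since an order contains every item with positive excess. After such a period the total excess is at most $K_0$, and it does not decrease before the phase ends. So the parts of this kind paid in phase $P$ total at most $E_P$. ∎

It remains to show that every schedule costs at least $A+E$. To do so, we let each phase charge its term $E_P$ to cycles. Write $P=\{u+1,\dots,v\}$, so that the previous order was placed in period $u$ unless $u=0$. Call $P$ *foreseen* if that order left out an item whose due date, computed in period $u$, was at most $v$. The first phase is not foreseen.

- If $P$ is foreseen, it charges each cycle the subsidy that the cycle received in period $u$.
- Otherwise, it charges $e_C$ to each cycle $C$ that ends in period $v$.

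If $P$ is foreseen, Step 2 ran out of subsidy no later than at the item that was left out. Therefore
$$\text{the subsidies in period $u$ total $K_0$, and every recipient had due date at most $v$.}\tag{3.2}$$

**Lemma 3.2.** *Each phase $P$ charges at least $E_P$ in total, and no cycle receives a positive charge from two phases.*

*Proof.* The first claim follows from (3.2) and the definition of $E_P$. For the second, we show that a cycle $C$ with a positive charge from $P$ either ends in period $u$ and is subsidized in that period, or ends in period $v$ and is not subsidized in that period. Then $C$ determines $P$.

If $P$ is not foreseen, then $C$ ends in period $v$ with positive excess, so it is not subsidized in that period. If $P$ is foreseen, then $C$ is subsidized in period $u$. If it does not end there, its demands remain pending until period $v$. By (3.2), its balance is at least $K_i$ after the deposits of period $v$. So it receives no subsidy in period $v$, and it ends there. ∎

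Now take any offline schedule. For a cycle $C$ of item $i$, let $\mathrm{off}(C)$ be the item costs that this schedule pays for $i$ during $C$, plus all the delay that it pays for the demands of $C$. The schedule's cost is $\sum_C\mathrm{off}(C)$ plus its joint costs.

If the schedule does not order $i$ during $C$, it pays every deposit of $C$ as delay. Together with (3.1), this gives
$$\mathrm{off}(C)\ \ge\ \begin{cases}a_C+g_C&\text{if the schedule orders $i$ during $C$,}\\ a_C+e_C&\text{otherwise.}\end{cases}\tag{3.3}$$
In particular, $\mathrm{off}(C)\ge a_C$ for every cycle.

**Lemma 3.3.** *Suppose that $P$ charges $c>0$ to a cycle $C$ of item $i$, and that the offline schedule does not order $i$ during $P$. Then $\mathrm{off}(C)\ge a_C+c$.*

*Proof.* Call a demand of $C$ *old* if it arrived by period $u$. Let $W$ be the sum of the increments of the old demands, from their arrival through period $v$.

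Suppose that $P$ is foreseen, so $c\le g_C$. By (3.3), we may assume that the schedule does not order $i$ during $C$. It does not order $i$ during $P$ either, so $\mathrm{off}(C)\ge W$. When the due date of $i$ was computed in period $u$, the balance consisted of the old demands' increments through $u$ and at most $g_C-c$ in earlier subsidies. That due date was at most $v$, by (3.2). Hence
$$W+g_C-c\ \ge\ K_i\ \ge\ a_C+g_C,$$
which gives $W\ge a_C+c$.

Suppose that $P$ is not foreseen, so $C$ ends in period $v$ and $c=e_C$. By (3.3), we may assume that the schedule orders $i$ during $C$, paying $K_i$. If there are old demands, then the algorithm left $i$ out of its order in period $u$, so its due date exceeded $v$. Thus the old demands deposit $W\le K_i$ in total. The other demands of $C$ arrive during $P$, so the schedule pays all their deposits as delay. Hence $\mathrm{off}(C)$ is at least the sum of all deposits of $C$, which is $a_C+e_C$. ∎

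**Theorem 3.1.** *For arbitrary nondecreasing penalties revealed on arrival, the algorithm is 3-competitive, with either an open or a closed horizon. More precisely, if $\mathrm{OPT}$ is the optimal offline cost, then its delay cost is at most $\mathrm{OPT}$ and its ordering cost is at most $2\,\mathrm{OPT}$.*

*Proof.* Take any offline schedule, and call a phase *idle* if the schedule places no order in it. By (3.3) and Lemmas 3.2 and 3.3,
$$\sum_C\mathrm{off}(C)\ \ge\ A+\sum_{P\text{ idle}}E_P .$$
In every other phase $P$, the schedule pays a joint cost $K_0\ge E_P$. Its cost is therefore at least $A+E$, and Lemma 3.1 gives both bounds for the costs through period $T$.

For an open horizon, let $T\to\infty$. For a closed horizon, let $T$ be the last period; when it is announced, the algorithm sets every $\Delta_{itT}=\infty$ and so serves all pending demands. Knowing these increments earlier would only have replaced each due date $v$ by $\min\{v,T\}$, which leaves every sorted list sorted. The run is thus a valid run on the instance with common deadline $T$, and the bounds apply. ∎

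If all increments are $0$ or $\infty$, the algorithm pays no delay. The theorem then also recovers the optimal ratio 2 for deadlines from [4].

## 4 Lower Bounds

Nothing in this section is needed for Theorem 3.1. We first show that $A+E$ is a lower bound even on the linear relaxation of [6]. Thus our guarantee, like theirs, holds against the fractional optimum.

Restricted to periods $1,\dots,T$, the relaxation has nonnegative variables $x(S,s)$ and $z(i,t,s)$, and reads
$$\min\ \sum_{S,s}\Big(K_0+\sum_{i\in S}K_i\Big)x(S,s)+\sum_{(i,t)}\sum_{s\ge t}\Delta_{its}\,z(i,t,s)$$
$$\text{subject to}\quad z(i,t,s)+\sum_{r=t}^{s}\sum_{S\ni i}x(S,r)\ge1\quad\text{for every demand $(i,t)$ and every } s\ge t,$$
with the convention $0\cdot\infty=0$.

**Theorem 4.1.** *Every feasible solution of this program has value at least $A+E$.*

*Proof.* For an interval $J$ of periods, put
$$x_i(J)=\sum_{s\in J}\sum_{S\ni i}x(S,s),\qquad x_0(J)=\sum_{s\in J}\sum_S x(S,s).$$
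We use the standard rounding by a random shift. Choose $\theta$ uniformly from $[0,1)$, and order item $i$ in period $s$ if the interval $\big(x_i([1,s-1]),\,x_i([1,s])\big]$ meets $\theta+\mathbb Z$. Item $i$ is then ordered during $J$ with probability $\min\{1,x_i(J)\}$. So the value of the solution is at least
$$\mathbb E\sum_C\mathrm{off}(C)+\sum_P K_0\,x_0(P).$$
Each item goes unordered during $P$ with probability at least $(1-x_0(P))^+$. By (3.3) and Lemmas 3.2 and 3.3, the expectation is at least $A+\sum_P(1-x_0(P))^+E_P$. Since $K_0\ge E_P$, the total is at least $A+E$. ∎

Finally, the ratio 3 is exact for this algorithm. Take $K_0=K_2=1$, $K_1=0$ and $T=2m$. In every odd period, release a demand for item 1 with all increments equal to 1, and a demand for item 2 with deadline $T$ and no other penalty. The algorithm pays 1 in each odd period and 2 in each even period, for a total of $3m$. Ordering item 1 in every odd period, and adding item 2 to the last such order, costs $m+1$. This paper does not narrow the gap between 2.754 and 3 for general deterministic algorithms.
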